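# Optimality Violations and the Distance to the Optimum in Stochastic Primal Dual Coordinate Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling by optimality violations is motivated by the observation that the violation of a dual variable resembles its distance to the optimal value. We ask when this is a theorem. At a single point, the squared correlation of the two vectors can be of the order of the inverse condition number. Along Stochastic Dual Coordinate Ascent (SDCA) for ridge regression, we show that its long-run average is at least $1/2$ on every dataset. A Hölder version holds when instances are sampled by any power of their violations, and $1/2$ is sharp for every power. No such law holds for the Stochastic Primal Dual Coordinate (SPDC) method. The loss of correlation can even be useful: with primal inertia, sampling by violations can be $\Omega(n)$ times faster than sampling by the true distances.

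## 1 Introduction

We work with regularized empirical risk minimization and its dual,

$$P(w):=\frac1n\sum_{i\in[n]}f_i(x_i^\top w)+\lambda g(w),\qquad D(\alpha):=-\frac1n\sum_{i\in[n]}f_i^*(-\alpha_i)-\lambda g^*\Big(\frac{X^\top\alpha}{\lambda n}\Big).$$

Each $f_i$ is convex and $1/\gamma$-smooth, $g$ is 1-strongly convex, and $X$ has rows $x_i^\top$. The optimal solutions are $w^*$ and $\alpha^*$. We write

$$R:=\max_i\|x_i\|_2,\qquad K:=\frac{R^2}{\lambda\gamma n},\qquad N:=n(1+K),$$

so that $N$ is the dominant factor in the iteration complexity of SDCA. *Ridge regression* means the squared loss $f_i(a)=(a-y_i)^2/(2\gamma)$ with $g(w)=\frac12\|w\|_2^2$. The data are *normalized* if all $\|x_i\|_2$ are equal.

The dual optimality violation is $\kappa_i:=|\alpha_i+f_i'(x_i^\top w)|$. Shibagaki and Takeuchi (2017) open their study of violation-based sampling with heat maps of $\kappa_i^t$ and $|\alpha_i^t-\alpha_i^*|$ along a run of SPDC. The maps look alike, and they propose the computable quantity as a substitute for the unknown one.

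This raises two questions. Must the two maps look alike? And is the distance really the quantity that one should sample by? The answers depend on whether the method has *primal inertia*, that is, whether $w$ is kept as a separate, slowly moving variable (Table 1).

Table 1: Summary of the results for ridge regression.

| | Squared correlation of violations and distances | Advantage over sampling by the true distances |
|---|---|---|
| A single point | can be $O(1/K)$ | |
| SDCA | at least $1/2$ on average, sharp | at most 4 per step on average |
| With primal inertia | can be polynomially small in $K$ (SPDC) | can be $\Omega(n)$ (Quartz with long steps) |

**Our contributions** The main contribution is a sharp law for SDCA whose constant depends on neither the data nor the regularization (§3). It covers uniform sampling, sampling by any power of the violations, and greedy selection. The constant $1/2$ also holds in the long run for the smoothed hinge loss with the elastic net penalty, under a nondegeneracy condition. A version with a smaller constant holds for every smooth loss. For uniform sampling we find the exact limiting angle between the two vectors, which approaches $45^\circ$ whenever convergence is slow.

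The second contribution is a normalized dataset with four instances on which SPDC loses the correlation over arbitrarily many digits of accuracy (§4).

The third is a comparison of the two sampling criteria (§5). For SDCA, no rule gains more than a constant factor per step over the true distances. With primal inertia, violations can gain a factor $\Omega(n)$.

Proofs are collected in Appendix A.

## 2 Related Works

Two definitions organize the discussion. Let $v\in\mathbb R^n_{\ge0}$ be a vector of violations and $z\in\mathbb R^n$ a vector of errors, both nonzero.

**Definition 1** (Sampling exponent). *Sampling with exponent $\beta\in[0,\infty]$ draws $i$ with probability $p_i\propto v_i^\beta$. Exponent $0$ is uniform sampling, and exponent $\infty$ selects a largest $v_i$. We set $q:=2+\beta$ and $1/q+1/q'=1$.*

**Definition 2** (Agreement). *The agreement of $v$ and $z$ at exponent $\beta$ is*

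$$\phi:=\left(\frac{\sum_iv_i|z_i|}{\|v\|_q\,\|z\|_{q'}}\right)^{q'}\in[0,1].$$

For $\beta=0$ this is the squared uncentered correlation of $v$ and $|z|$. For finite $\beta$, it equals 1 exactly when $|z_i|\propto v_i^{1+\beta}$. If $v$ has this shape on a set of instances and vanishes elsewhere, then $\phi$ is the fraction of $\sum_i|z_i|^{q'}$ carried by that set. Thus $\phi$ measures how much of the error is visible in the violations.

### 2.1 Sampling by violations

For normalized data, exponent 1 is the rule of AdaSDCA (Csiba et al., 2015). It is also the rule of Shibagaki and Takeuchi (2017), apart from their offset, cap and periodic refresh. Perekrestenko et al. (2017) study related rules. Exponent $\infty$ is the Gauss–Southwell rule, which Nutini et al. (2015) analyze by pairing $\ell_\infty$ with $\ell_1$. Other exponents appear for linear systems in Gower et al. (2019) and Coleman (2026).

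These works bound the progress of a step from below. We need the opposite direction, namely that Hölder's inequality between violation and error is nearly an equality along the run.

### 2.2 The direction of the error

For a quadratic with condition number $\chi$, the Kantorovich inequality bounds the squared cosine between gradient and error below by $4\chi/(1+\chi)^2$. To our knowledge, no general bound independent of $\chi$ was known for coordinate methods. Steinerberger (2021) shows that the error of the randomized Kaczmarz method turns toward small singular vectors. This does not locate the residual, which magnifies the remaining components.

Our potential function is an inverse Rayleigh quotient. The idea of following such a quotient along a dissipative evolution is classical (Foias and Saut, 1984). The energy estimate in §4 is adapted from Zhang and Xiao (2015). The data in §5 form the tridiagonal chain of Nesterov (2004), and the lower bound there uses the usual argument that a chain is uncovered one link at a time.

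## 3 SDCA with violation-based sampling

We analyze proximal SDCA (Shalev-Shwartz and Zhang, 2016) in the following form.

**Algorithm 1:** SDCA with sampling exponent $\beta$

> **Initialize** $\alpha^0$ with $D(\alpha^0)>-\infty$.
> **For** $t=0,1,\dots$ **do**
> Set $w^t=\nabla g^*(X^\top\alpha^t/(\lambda n))$. For each $i$, let $\delta_i$ maximize
> $$\Gamma_i(\delta):=f_i^*(-\alpha_i^t)-f_i^*(-\alpha_i^t-\delta)-\delta\,x_i^\top w^t-\frac{\|x_i\|_2^2}{2\lambda n}\delta^2,$$
> and set $v_i^t=\sqrt{2\Gamma_i(\delta_i)}$.
> Draw $i$ from $v^t$ with exponent $\beta$, and add $\delta_i$ to $\alpha_i^t$.

With $L_i:=\gamma+\|x_i\|_2^2/(\lambda n)$, define

$$z_i^t:=\sqrt{L_i}\,(\alpha_i^t-\alpha_i^*),\qquad Q_t:=2n\big(D(\alpha^*)-D(\alpha^t)\big).$$

For the squared loss, direct maximization gives

$$v_i^t=\gamma\kappa_i^t/\sqrt{L_i}.\tag{1}$$

For normalized data, $v^t$ and $|z^t|$ are then constant multiples of the violations and the distances.

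Let $\phi_t$ be the agreement of $v^t$ and $z^t$. Our averages use the weights

$$\omega_t:=n^{2/q}\,\frac{\|v^t\|_q^\beta}{\sum_i(v_i^t)^\beta}\ \ge 1,$$

with $\omega_t=1$ for $\beta\in\{0,\infty\}$. For uniform and greedy sampling, the averages are therefore ordinary ones. The potential is

$$\Delta_t:=n^{2/q}\,\|z^t\|_{q'}^2/Q_t.$$

If $\alpha^t=\alpha^*$, we set $\phi_t=\omega_t=1$ and $\Delta_t=0$. We write $\mathbb E_t$ for expectation over the draw at iteration $t$.

**Lemma 3.** *We have $0\le\Delta_t\le N$ and $\mathbb E_t[\Delta_{t+1}]-\Delta_t\ge-\omega_t$. If*

$$\sum_iv_i^t|z_i^t|\ge2\bar\phi\,Q_t\tag{2}$$

*for some $\bar\phi\in(0,1/2]$, then*

$$\mathbb E_t[\Delta_{t+1}]-\Delta_t\ge C_0\,\omega_t(\bar\phi-\phi_t),\qquad C_0:=4\bar\phi^{\,2/q-1}\ge4.$$

Poor agreement pushes a bounded potential upward, so it cannot persist.

**Theorem 4.** *Consider the squared loss. Let $\bar\phi=1/2$ for ridge regression, and $\bar\phi=1/4$ for an arbitrary 1-strongly convex penalty. For all data, all $\beta\in[0,\infty]$ and all $T$, Algorithm 1 satisfies*

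$$\mathbb E\sum_{t<T}\omega_t(\bar\phi-\phi_t)\le\frac N4.$$

*Moreover, almost surely,*

$$\liminf_{T\to\infty}\frac{\sum_{t<T}\omega_t\phi_t}{\sum_{t<T}\omega_t}\ge\bar\phi.\tag{3}$$

For example, uniform sampling on ridge regression gives $\frac1T\sum_{t<T}\mathbb E\phi_t\ge\frac12-\frac N{4T}$.

**Remark 5.** *The constant $1/2$ is sharp for every $\beta$. Take $n=2$, $x_1=x_2$, and a start with both errors nonzero. After each step the updated instance has no violation, and its distance is $K/(1+K)$ times that of the other. Hence $\phi_t=1/\big(1+(K/(1+K))^{q'}\big)$ for all $t\ge1$, which tends to $1/2$ as $K\to\infty$.*

**Remark 6.** *The guaranteed relation depends on the sampling. Under uniform sampling, violations are matched with distances. Under exponent 1, they are matched with square roots of distances. In general, perfect agreement would give $p_i\propto|z_i|^{\beta/(1+\beta)}$.*

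The sharp constant extends to the working example of Shibagaki and Takeuchi (2017). There $y_i\in\{\pm1\}$, the smoothed hinge loss has $f_i^*(-a)=\frac\gamma2a^2-y_ia$ on $y_ia\in[0,1]$, and $g(w)=\|w\|_1+\frac12\|w\|_2^2$.

**Corollary 7.** *For the smoothed hinge loss with the elastic net penalty, suppose that no margin $y_ix_i^\top w^*$ equals $1$ or $1-\gamma$. Then, almost surely, (1) holds for all large $t$ and (3) holds with $\bar\phi=1/2$.*

For a general loss, $v_i^t$ measures the violation by the ascent that it offers, and it need not be proportional to $\kappa_i^t$. With this measure we need no assumption on the optimum.

**Theorem 8.** *Consider any $1/\gamma$-smooth losses, any 1-strongly convex penalty and any $\beta$. For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the first $t$ with $Q_t\le\varepsilon Q_0$. For all $T$,*

$$\mathbb E\sum_{t<\min\{T,T_\varepsilon\}}\omega_t\Big(\frac18-\phi_t\Big)\le\frac N4+n\Big(1+\log\frac1\varepsilon\Big).$$

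For uniform sampling we can also control signs and individual instances. Let $r_i^t:=\gamma(\alpha_i^t+f_i'(x_i^\top w^t))/\sqrt{L_i}$ be the signed violation. Let $\vartheta_t$ be the angle between $r^t$ and $z^t$, taken to be zero at the optimum.

**Theorem 9.** *Consider ridge regression with uniform sampling, $n\ge2$ and $\alpha^0\ne\alpha^*$.*

*(i) Every $\vartheta_t$ is acute, and $\frac1T\sum_{t<T}\mathbb E[\tan^2\vartheta_t]\le1+N/T$.*

*(ii) The ratio $\mathbb EQ_{t+1}/\mathbb EQ_t$ converges to $1-\rho/n$ for some $\rho\in(0,1]$, and*

$$\lim_{t\to\infty}\frac{(\mathbb E\langle r^t,z^t\rangle)^2}{\mathbb E\|r^t\|_2^2\ \mathbb E\|z^t\|_2^2}=\frac1{2-\rho}.$$

*(iii) For every instance $i$,*

$$\lim_{t\to\infty}\frac{\mathbb E(r_i^t)^2}{\mathbb E\|r^t\|_2^2}\ \ge\ \frac12\lim_{t\to\infty}\frac{\mathbb E(z_i^t)^2}{\mathbb E\|z^t\|_2^2}.$$

*(iv) If the data are normalized, $\alpha^0=0$ and $y\notin\operatorname{range}(X)$, then $\rho\le2/(1+K)$.*

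The number $\rho$ is the asymptotic rate per pass over the data. By (ii), the limit is close to $1/2$ on every problem that converges slowly, so Remark 5 is not an exceptional case. By (iii), no instance is overlooked in the limit.

**Comparison with pointwise bounds** These statements depend on the iterates being generated by the algorithm.

**Remark 10.** *Take normalized ridge data with $x_1=x_2\perp x_3$, and put $\mu=1/(1+K)$. At $z=(1,-1,\sqrt{2\mu})$ we have $r=(\mu,-\mu,\sqrt{2\mu})$. The agreement at exponent 0 is $4\mu/(1+\mu)^2$, which is the Kantorovich bound.*

## 4 SPDC with uniform sampling

We now turn to the method that produced the heat maps, with the parameters of Zhang and Xiao (2015).

**Algorithm 2:** SPDC with uniform sampling

> **Initialize** $w^0=\bar w^0=0$, $\alpha^0=0$, and
> $$\tau=\frac1{2R}\sqrt{\frac\gamma{n\lambda}},\qquad\sigma=\frac1{2R}\sqrt{\frac{n\lambda}\gamma},\qquad\theta=1-\frac1{n+n\sqrt K}.$$
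> **For** $t=0,1,\dots$ **do** draw $i$ uniformly, keep the other dual variables, and set
> $$\alpha_i^{t+1}=\operatorname*{argmax}_a\Big\{-a\,x_i^\top\bar w^t-f_i^*(-a)-\frac{(a-\alpha_i^t)^2}{2\sigma}\Big\},\qquad\bar\alpha^{t+1}=\alpha^t+n(\alpha^{t+1}-\alpha^t),$$
> $$w^{t+1}=\operatorname*{argmin}_w\Big\{\lambda g(w)-\frac{w^\top X^\top\bar\alpha^{t+1}}n+\frac{\|w-w^t\|_2^2}{2\tau}\Big\},\qquad\bar w^{t+1}=w^{t+1}+\theta(w^{t+1}-w^t).$$

In this section, $\phi_t$ is the squared uncentered correlation of $\kappa^t$ and $|\alpha^t-\alpha^*|$.

**Theorem 11.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Whenever $C\le s\le K^{1/4}$, there is a normalized ridge problem with $n=4$ and this value of $K$ on which Algorithm 2 satisfies*

$$\Pr[\phi_t\le C/s]\ge1-\varepsilon.$$

*Here $t$ is uniform on $\{0,\dots,T-1\}$, independently of the run, and $T=\lfloor cK/s^2\rfloor$.*

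**Remark 12.** *On this problem SPDC gains a digit every $O(\sqrt K)$ iterations. With $s=K^{1/5}$, the squared correlation is $O(K^{-1/5})$ for most of a run that reduces the error by a factor $\exp(-\Omega(K^{1/10}))$. Hence no analogue of Theorem 4 holds for SPDC on its own time scale.*

The reason is that the violation of SPDC is essentially the speed of a dual variable. A variable that oscillates rapidly near its optimal value has a large violation, while one that drifts from far away has a small violation. We do not know whether the trade-off between $s$ and $T$ is optimal.

## 5 Sampling by violations versus sampling by distances

Suppose that the distances were available. For SDCA on ridge regression, drawing $i$ with probability $|z_i^t|/\|z^t\|_1$ would lower $Q_t$ in expectation by

$$G_t:=\sum_i\frac{|z_i^t|}{\|z^t\|_1}(v_i^t)^2.$$

On average, no rule does much better at the points that it visits.

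**Proposition 13.** *For SDCA on ridge regression with any sequence of indices such that $Q_t>0$ for $t<T$,*

$$\frac1T\sum_{t<T}\frac{Q_t-Q_{t+1}}{G_t}\le4+\frac{2N}T.$$

Primal inertia changes this. Consider Quartz (Qu et al., 2015), started at zero with step $\eta$:

$$w^{t+1}=(1-\eta)w^t+\eta\nabla g^*\Big(\frac{X^\top\alpha^t}{\lambda n}\Big),\qquad\alpha_i^{t+1}=\alpha_i^t-\frac\eta{p_i^t}\big(\alpha_i^t+f_i'(x_i^\top w^{t+1})\big),\quad i\sim p^t.$$

In its violation-based version, $p^t$ is proportional to the violations at $(w^{t+1},\alpha^t)$. The dual step is skipped if they all vanish.

For the lower bound, call a method *zero-respecting* if it has the following properties.

- It starts at zero and changes only one sampled dual variable per iteration.
- Its primal vectors lie in the span of those $x_i$ whose dual variables have been nonzero.
- It leaves $\alpha_i=0$ unchanged when $f_i'(x_i^\top w)=0$ throughout that span.

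On ridge regression, SDCA, Quartz and SPDC started at zero are zero-respecting for all step sizes.

**Theorem 14.** *For every positive multiple $n$ of 4, there is a ridge problem with $n$ instances on which the following hold.*

*(i) Violation-based Quartz with $\eta=1/n$ satisfies $\|\alpha^t-\alpha^*\|_2\le\exp(-2k)\|\alpha^*\|_2$ at $t=k(2n+1)$, for every $k\ge0$. Whenever its violation vector is nonzero, the squared correlation with the distances is $O(1/n)$.*

*(ii) A zero-respecting method that samples independently from any fixed distribution needs at least $n^2/4$ iterations in expectation to reach $\|\alpha-\alpha^*\|_2<\|\alpha^*\|_2/14$.*

*(iii) If it samples with $p_i^t\propto|\alpha_i^t-\alpha_i^*|^\beta$, where $0\le\beta<\infty$, it needs at least $n^2/(8\cdot7^\beta)$ iterations in expectation.*

The step in (i) is much longer than the general theory of Quartz allows, and the violations are recomputed at every iteration. The theorem is a separation on one family of problems, not a general convergence rate. In that family, most dual variables are about equally far from optimal, and the violation identifies the single one that should move next.

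## References

- E. Coleman. Residual-weighted randomized Jacobi: sharpened bounds via residual concentration and asynchronous extension. arXiv:2606.01232, 2026.
- D. Csiba, Z. Qu and P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. ICML, 2015.
- C. Foias and J.-C. Saut. Asymptotic behavior, as $t\to+\infty$, of solutions of Navier–Stokes equations and nonlinear spectral manifolds. Indiana Univ. Math. J., 1984.
- R. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. ICML, 2015.
- D. Perekrestenko, V. Cevher and M. Jaggi. Faster coordinate descent via adaptive importance sampling. AISTATS, 2017.
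- Z. Qu, P. Richtárik and T. Zhang. Quartz: randomized dual coordinate ascent with arbitrary sampling. NIPS, 2015.
- S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Math. Program., 2016.
- A. Shibagaki and I. Takeuchi. Stochastic primal dual coordinate method with non-uniform sampling based on optimality violations. arXiv, 2017.
- S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. SIAM J. Matrix Anal. Appl., 2021.
- Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. ICML, 2015.

## A Proofs

We often drop the index $t$ and mark the next iterate by $+$. We write $F:=-nD$, and $e_j$ denotes the $j$-th unit vector.

### A.1 Proof of Lemma 3

Since $F$ is $\gamma$-strongly convex and $L_i\le\gamma(1+K)$, we have $Q\ge\|z\|_2^2/(1+K)$. Together with $\|z\|_{q'}^2\le n^{1-2/q}\|z\|_2^2$, this gives $\Delta\le N$. The other claims are trivial at the optimum, so assume $Q>0$.

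The function $\Gamma_i$ is $L_i$-strongly concave and vanishes at 0. Since $g^*$ is 1-smooth, $\Gamma_i(\delta_i)$ is a lower bound on the decrease of $F$. An update of $i$ therefore satisfies

$$|z_i^+-z_i|\le v_i,\qquad Q-Q^+\ge v_i^2.\tag{4}$$

We also record that

$$Q/2\le\sum_iv_i|z_i|+\|v\|_2^2/2.\tag{5}$$

To see this, put $l_i=L_i-\gamma$, $d_i=\alpha_i^*-\alpha_i$ and $\psi_i(\delta)=\Gamma_i(\delta)+l_i\delta^2/2$. Convexity of $g^*$ gives $Q/2\le\sum_i\psi_i(d_i)$. The function $\psi_i$ is concave with supergradient $l_i\delta_i$ at $\delta_i$. Hence

$$\psi_i(d_i)\le\Gamma_i(\delta_i)+l_i\delta_id_i\le v_i^2/2+v_i|z_i|.$$

This proves (5), and in particular $v\ne0$.

Put $\hat v=v/\|v\|_q$, $\hat z=|z|/\|z\|_{q'}$ and $a=\|z\|_{q'}/Q$. The inequality $\|z^+\|_{q'}^2/Q^+\ge2a\|z^+\|_{q'}-a^2Q^+$ also holds at the optimum, where the quotient is read as 0. It yields

$$\frac{\|z^+\|_{q'}^2}{Q^+}-\frac{\|z\|_{q'}^2}Q\ge2a\big(\|z^+\|_{q'}-\|z\|_{q'}\big)+a^2(Q-Q^+).\tag{6}$$

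By (4) and convexity of the norm, the right side is at least $a^2v_i^2-2a\hat z_i^{q'-1}v_i$, with $0^0=1$.

For finite $\beta$ we have $p_i=n^{-2/q}\omega\,\hat v_i^{q-2}$. Taking expectations gives

$$\mathbb E_t\Delta^+-\Delta\ge\omega(A^2-2AB),\qquad A:=a\|v\|_q,\quad B:=\sum_i\hat z_i^{q'-1}\hat v_i^{q-1}.$$

Since $qq'=q+q'$, Hölder's inequality gives

$$B=\sum_i(\hat z_i\hat v_i)^{q'-1}(\hat v_i^q)^{2-q'}\le\Big(\sum_i\hat z_i\hat v_i\Big)^{q'-1}=\phi^{1/q}.$$

Therefore

$$\mathbb E_t\Delta^+-\Delta\ge\omega\big(A^2-2A\phi^{1/q}\big)\ge-\omega.\tag{7}$$

For $\beta=\infty$, (7) follows directly from (6), with $\phi^{1/q}=1$.

Now assume (2), and put $x=\phi/\bar\phi>0$. Condition (2) says that $A\ge(2/x)\phi^{1/q}$.

If $x\le2$, the quadratic in (7) is increasing on this range of $A$. Hence

$$A^2-2A\phi^{1/q}\ge4\bar\phi^{2/q}x^{2/q-2}(1-x)\ge4\bar\phi^{2/q}(1-x),$$

because $x^{2/q-2}-1$ has the sign of $1-x$. If $x>2$, then

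$$A^2-2A\phi^{1/q}\ge-\phi^{2/q}\ge-\bar\phi^{2/q}x\ge4\bar\phi^{2/q}(1-x).$$

In both cases the bound equals $C_0(\bar\phi-\phi)$. ∎

### A.2 Proof of Theorem 4

For the squared loss, $F$ is differentiable and $|\partial_iF|=\sqrt{L_i}\,v_i$. Thus

$$\sum_iv_i|z_i|\ge\langle\nabla F(\alpha),\alpha-\alpha^*\rangle.$$

The right side is at least $Q/2$ by convexity, and it equals $Q$ for ridge regression. Hence (2) holds at every iteration. Summing Lemma 3 proves the first claim.

The martingale differences $\Delta_{t+1}-\mathbb E_t\Delta_{t+1}$ are bounded by $N$. By the strong law for martingales, almost surely,

$$\sum_{t<T}(\mathbb E_t\Delta_{t+1}-\Delta_t)=o(T).$$

Lemma 3 and $\omega_t\ge1$ now give (3). This last argument needs (2) only for all sufficiently large $t$. ∎

### A.3 Proof of Corollary 7

For every loss, (4) gives

$$\mathbb E_t[Q-Q^+]\ge\sum_ip_iv_i^2=n^{-2/q}\omega\|v\|_q^2\ge\omega\|v\|_2^2/n.\tag{8}$$

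Hence $\sum_t\|v^t\|_2^2<\infty$ almost surely. Since $z^t$ is bounded, (5) shows that $\alpha^t\to\alpha^*$.

Let $I$ be the set of instances whose optimal margin lies in $(1-\gamma,1)$. For $i\notin I$, the value $\alpha_i^*$ is an endpoint of its interval. By assumption, the derivative $\gamma\alpha_i^*-y_i+x_i^\top w^*$ is nonzero there. So, near $\alpha^*$, an update of $i$ sets $\alpha_i=\alpha_i^*$, and also $-f_i'(x_i^\top w)=\alpha_i^*$. Since $\alpha_i^t\to\alpha_i^*$, eventually $z_i^t=v_i^t=\kappa_i^t=0$ for all $i\notin I$.

For $i\in I$, the margin eventually stays in $(1-\gamma,1)$, and the update does not reach an endpoint. Then (1) holds and $|\partial_iF|=\sqrt{L_i}\,v_i$.

Finally, $g^*(u)=\frac12\sum_j\max\{|u_j|-1,0\}^2$. Around any point, this function minus its linearization is locally positively homogeneous of degree two. The same therefore holds for $F-F(\alpha^*)$ around $\alpha^*$ on the face $\{\alpha_i=\alpha_i^*\text{ for }i\notin I\}$. Euler's identity gives

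$$\sum_{i\in I}\partial_iF(\alpha)\,(\alpha_i-\alpha_i^*)=Q.$$

Thus (2) eventually holds with $\bar\phi=1/2$, and the last argument of A.2 applies. ∎

### A.4 Proof of Theorem 8

All sums run over $t<\min\{T,T_\varepsilon\}$. Call $t$ *exceptional* if $\|v^t\|_2^2>Q_t/2$. At the other iterations, (5) gives (2) with $\bar\phi=1/8$.

At an exceptional iteration, (8) gives $\omega_t\le2n\,\mathbb E_t[1-Q_{t+1}/Q_t]$. Each term $1-Q_{t+1}/Q_t$ is at most $\log(Q_t/Q_{t+1})$, and the last one is at most 1. The expected total weight $\Lambda$ of the exceptional iterations therefore satisfies $\Lambda\le2n(1+\log(1/\varepsilon))$.

By the two bounds of Lemma 3, the non-exceptional iterations contribute at most $(N+\Lambda)/4$ to the sum in the theorem. The exceptional ones contribute at most $\Lambda/8$. ∎

### A.5 Proof of Theorem 9

In the coordinates $z$, the Hessian $H$ of $F$ is positive definite with unit diagonal. We have

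$$r=Hz,\qquad Q=\langle r,z\rangle,\qquad z^+=z-r_ie_i,\qquad Q^+=Q-r_i^2.$$

(i) The angle is acute because $Q>0$ away from the optimum. Insert $\|z^+\|_2-\|z\|_2\ge-z_ir_i/\|z\|_2$ into (6) and average over $i$. This gives

$$\mathbb E_t\Delta^+-\Delta\ge\frac{\|z\|_2^2\|r\|_2^2}{Q^2}-2=\tan^2\vartheta-1.$$

Summation over $t$ proves the claim.

(ii) An update multiplies $H^{1/2}z$ by the orthogonal projection $\Pi_i$ whose kernel is spanned by $H^{1/2}e_i$. Second moments therefore evolve under the symmetric positive semidefinite matrix $\frac1n\sum_i\Pi_i\otimes\Pi_i$. For $t\ge1$, the expectation of any quadratic form in $z^t$ is a finite linear combination of $t$-th powers of positive numbers.

The kernels are distinct lines, so $\mathbb EQ_t>0$ for all $t$. Also $\mathbb EQ_t\to0$. Hence $\mathbb EQ_{t+1}/\mathbb EQ_t\to1-\rho/n$ for some $\rho>0$. Every quadratic form is $O(Q)$, so the following limits exist:

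$$a_i=\lim\frac{\mathbb E(z_i^t)^2}{\mathbb EQ_t},\qquad b_i=\lim\frac{\mathbb E(r_i^t)^2}{\mathbb EQ_t},\qquad c_i=\lim\frac{\mathbb E[z_i^tr_i^t]}{\mathbb EQ_t}.$$

Clearly $\sum_ic_i=1$. The identities $\mathbb E_tQ^+=Q-\|r\|_2^2/n$ and $\mathbb E_t(z_i^+)^2=z_i^2-(2z_ir_i-r_i^2)/n$ give

$$\sum_ib_i=\rho,\qquad\rho a_i=2c_i-b_i.$$

Thus $\sum_ia_i=(2-\rho)/\rho$, and the limit in (ii) is $1/(2-\rho)$. By Cauchy–Schwarz it is at most 1, so $\rho\le1$.

(iii) Put $x=\sqrt{1-\rho}$. From $c_i\le\sqrt{a_ib_i}$ we get $(\sqrt{a_i}-\sqrt{b_i})^2\le x^2a_i$, and hence $b_i\ge(1-x)^2a_i$. Therefore

$$\frac{b_i}{\sum_jb_j}\ge\frac{1+x^2}{(1+x)^2}\cdot\frac{a_i}{\sum_ja_j}\ge\frac12\cdot\frac{a_i}{\sum_ja_j}.$$

(iv) The vector $\alpha^*=(\gamma I+XX^\top/(\lambda n))^{-1}y$ has a nonzero component in $\ker X^\top$. On this subspace, $H$ acts as multiplication by $\mu=1/(1+K)$. Since $\mathbb Ez^t=(I-H/n)^tz^0$, Jensen's inequality gives $1-\rho/n\ge(1-\mu/n)^2$. Hence $\rho\le2\mu$. ∎

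### A.6 Proof of Theorem 11

In this proof, norms are Euclidean and the constants in $O(\cdot)$ are absolute. We take $c$ small and $s\ge c^{-2}$.

**The problem.** Let $\gamma=1$, $\lambda=1/4$, and

$$x_1=x_2=(\sqrt K,0,0),\qquad x_3,x_4=\big(0,\sqrt{K-s^2/2},\pm s/\sqrt2\big).$$

Put $\xi=(1,-1,0,0)/\sqrt2$ and $\xi'=(0,0,1,-1)/\sqrt2$. Then $X^\top\xi=0$, $X^\top\xi'=se_3$ and $Xe_3=s\xi'$. Choose the labels $y=(I+XX^\top)\alpha^*$ with $\alpha^*=-\xi-s^{-3/2}\xi'$.

Let $h=1/(8\sqrt K)$. Then $\sigma=4h$, $\theta=1-2h+O(h^2)$, $hs\le1/(8s)$ and $h^2s^2T\le c$.

The state is $S=(z,u,b)$, where now $z=\alpha^t-\alpha^*$, $u=w^t-w^*$ and $b=w^t-w^{t-1}$, with $b^0=0$. Put $\ell(S)=z+X(u+\theta b)$. An iteration with index $i$ is the linear map $M_i$ given by

$$\delta=-\frac\sigma{1+\sigma}\ell_i(S)e_i,\qquad z^+=z+\delta,\qquad b^+=u^+-u=-hu^++hX^\top(z+4\delta).$$

**An energy estimate.** Let $V=\|z\|^2+\|u\|^2+W$, where $W=\frac12\|b\|^2-2hz^\top Xb$. Since $\|X\|^2\le2K$, the form $V$ is within absolute factors of $\|S\|^2$.

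Put $\tilde z=z+4\mathbb E_t\delta$. Then $\tilde z-z=-\sigma(\tilde z+X(u+\theta b))$ and $\|\tilde z-z\|^2=4\mathbb E_t\|\delta\|^2$. Expanding squares gives

$$\mathbb E_t\|z^+\|^2=\|z\|^2-2h\|\tilde z\|^2-2h\tilde z^\top X(u+\theta b)-\mathbb E_t\|\delta\|^2,$$

$$\|u^+\|^2=\|u\|^2-2h\|u^+\|^2+2h(z+4\delta)^\top Xu^+-\|b^+\|^2.$$

In expectation, the two terms containing $X$ add up to

$$2h\,\mathbb E_t\big[(z^++3\delta)^\top Xb^+-\theta(z+4\delta)^\top Xb\big].$$

Since $\|X^\top\delta\|=\sqrt K\|\delta\|$, we have

$$6h|\delta^\top Xb^+|\le\tfrac38(\|\delta\|^2+\|b^+\|^2),\qquad8h|\delta^\top Xb|\le\tfrac12(\|\delta\|^2+\|b\|^2).$$

It follows that

$$\mathbb E_tV^+\le\|z\|^2+\|u\|^2+\theta W-2h\|\tilde z\|^2-2h\mathbb E_t\|u^+\|^2-\tfrac18\mathbb E_t[\|\delta\|^2+\|b^+\|^2].$$

Now use $\|\tilde z\|^2\ge\|z\|^2-2\|z\|\|\tilde z-z\|$, $\|u^+\|^2\ge\|u\|^2-2\|u\|\|b^+\|$ and Young's inequality. For every state, we obtain

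$$\mathbb E_tV^+\le\big(1-2h+O(h^2)\big)V-\tfrac1{16}\mathbb E_t[\|\delta\|^2+\|b^+\|^2].\tag{9}$$

Here $\mathbb E_t\|\delta\|^2$ is within absolute factors of $h^2\|\ell(S)\|^2$.

**Fluctuations.** Let $\bar S^t=\mathbb ES^t$ and $\hat S^t=S^t-\bar S^t$. Then

$$\hat S^{t+1}=M_{i_t}\hat S^t+(M_{i_t}-\mathbb EM_{i_t})\bar S^t.$$

The two terms are orthogonal in expectation for the form $V$, because $\hat S^t$ has mean zero and is independent of $i_t$. The part of $M_iS$ that depends on $i$ has norm $O(\|\delta\|)$. The second term therefore has mean square $O(h^2)\|\ell(\bar S^t)\|^2$.

Apply (9) to the first term and sum over the iterations, using $h^2T\le1$. With $\mu_t=\exp(-ht)$, we get for all $t\le T$

$$\frac{\mathbb E\|\hat S^t\|^2}{\mu_t^2}+\sum_{k<T}\frac{\mathbb E[h^2\|\ell(\hat S^k)\|^2+\|\hat b^{k+1}\|^2]}{\mu_k^2}=O(h^2)\sum_{k<T}\frac{\|\ell(\bar S^k)\|^2}{\mu_k^2}.\tag{10}$$

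Instances $1,2$ and instances $3,4$ use disjoint features. The state is thus a sum of two solutions with disjoint supports, labeled I and II, and (10) applies to each. In both, the violation vector is $|z+Xu|$.

**Block I.** The mean has $\bar u=\bar b=0$ and

$$\bar z^t=\big(1-h/(1+\sigma)\big)^t\xi=(1+O(c))\mu_t\xi.$$

The right side of (10) is $O(h^2T)$, so $\mathbb E\|\hat z^t\|^2=O(c)\mu_t^2$. Moreover $z+Xu=\ell(S)-\theta Xb$ and $\|X\|=O(1/h)$. Hence (10) also gives $\frac1T\sum_{t<T}\mu_t^{-2}\mathbb E\|\kappa_{\rm I}^t\|^2=O(1)$. By Markov's inequality, with probability $1-O(c^{1/2})$,

$$\|z_{\rm I}^t\|\ge\mu_t/2,\qquad\|\kappa_{\rm I}^t\|\le c^{-1/4}\mu_t.\tag{11}$$

**Block II.** The mean has the form $(z_\circ\xi',u_\circ e_3,b_\circ e_3)$, where

$$z_\circ^+=z_\circ-\frac h{1+\sigma}(z_\circ+su_\circ+\theta sb_\circ),\qquad b_\circ^+=u_\circ^+-u_\circ=\frac h{1+h}\big(-u_\circ+sz_\circ+4s(z_\circ^+-z_\circ)\big).$$

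Put $\zeta=z_\circ+\mathrm iu_\circ$. Since $hs$ is small, induction gives $|b_\circ|\le4hs|\zeta|$ and

$$\zeta^+=\big(1-h+\mathrm ihs+O(h^2s^2)\big)\zeta.$$

The initial value is $\zeta^0=s^{-3/2}+\mathrm is^{-1/2}$, so

$$\zeta^t=\mathrm i\,s^{-1/2}\mu_t\exp(\mathrm ihst)\,(1+O(c)).$$

The right side of (10) is now $O(h^2sT)=O(c/s)$. With probability $1-O(c^{1/3})$, we therefore have $\|\hat S^t\|\le c^{1/3}s^{-1/2}\mu_t$. On this event,

$$\|z_{\rm II}^t\|=O(s^{-1/2}\mu_t),\qquad\|\kappa_{\rm II}^t\|\ge|\xi'^\top z+su_3|\ge s^{1/2}\mu_t\big(|\cos(hst)|-O(c^{1/3})\big).\tag{12}$$

The phases $hst$ have spacing at most $c^2$, and $hsT\ge cs/16\ge1$. Thus $|\cos(hst)|\ge c^{1/4}$ for all but an $O(c^{1/4})$ fraction of the $t<T$.

**Conclusion.** With probability $1-O(c^{1/4})$, Cauchy–Schwarz within each block, together with (11) and (12), gives

$$\sqrt{\phi_t}\le\frac{\|\kappa_{\rm I}^t\|}{\|\kappa_{\rm II}^t\|}+\frac{\|z_{\rm II}^t\|}{\|z_{\rm I}^t\|}=O\big((cs)^{-1/2}\big).$$

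Choose $c$ small in terms of $\varepsilon$, and then $C$ large. ∎

### A.7 Proof of Proposition 13

By Jensen's inequality and $\sum_iv_i|z_i|\ge Q$, we have $G_t\ge Q_t^2/\|z^t\|_1^2$. Put $A_t=v_{i_t}^t\|z^t\|_1/Q_t$. Since $Q_t-Q_{t+1}=(v_{i_t}^t)^2$, the $t$-th summand is at most $A_t^2$.

Apply (6) with $q'=1$. The quantity $\|z^t\|_1^2/Q_t$ lies in $[0,N]$, and its increment at step $t$ is at least $A_t^2-2A_t\ge A_t^2/2-2$. Hence $\sum_{t<T}A_t^2\le4T+2N$. ∎

### A.8 Proof of Theorem 14

Take $\gamma=1$, $\lambda=1/n$, $y=e_1$, and $x_i=\sqrt{n(n-1)}\,(e_i-e_{i-1})$ with $e_0=0$. Put $\nu=1-\eta$. Then $\eta^2XX^\top=\nu J$, where $J$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.

(i) First consider the deterministic iteration

$$w^{t+1}=\nu w^t+\eta X^\top\alpha^t,\qquad r^t=\alpha^t+Xw^{t+1}-y,\qquad\alpha^{t+1}=\alpha^t-\eta r^t.$$

With $d^t=X(w^{t+1}-w^t)$, it satisfies $d^0=0$, $r^{t+1}=\nu r^t+d^{t+1}$ and $d^{t+1}=\nu d^t-\nu Jr^t$. Writing $r^t=-\nu^t\chi^t$, we obtain

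$$\chi^{t+1}=(2I-J)\chi^t-\chi^{t-1},\qquad\chi^{-1}=\chi^0=e_1.$$

Direct substitution gives

$$(\chi^0,\dots,\chi^{2n})=(e_1,\dots,e_n,0,-e_n,\dots,-e_1),\qquad\chi^{t+2n+1}=-\chi^t.$$

There is at most one violator at any time, so it is sampled with probability 1. The deterministic iteration is therefore exactly violation-based Quartz.

The residuals decay geometrically. Hence $(w^t,\alpha^t)$ converges to a point with $w=X^\top\alpha$ and $r=0$, which is the optimum. Summing the steps gives

$$\alpha_j^*=\frac{\eta\,(\nu^{j-1}-\nu^{2n+1-j})}{1+\nu^{2n+1}},\qquad\alpha^{t+2n+1}-\alpha^*=-\nu^{2n+1}(\alpha^t-\alpha^*).$$

The stated rate follows from $\nu^{2n+1}\le\exp(-2)$.

Let $m=\eta/(1+\nu^{2n+1})$. Since $\nu^{n-1}\ge\exp(-1)$ and $\nu^{n/2}\le\exp(-1/2)$,

$$0\le\alpha_j^*\le m\ \text{ for all }j,\qquad\alpha_j^*\ge m/7\ \text{ for }j\le3n/4.\tag{13}$$

During the first period, $|\alpha_j^t-\alpha_j^*|$ takes one of the values $\alpha_j^*$, $m(\nu^{2n+j}+\nu^{2n+1-j})$ and $\nu^{2n+1}\alpha_j^*$. These are all $O(m)$, and they are $\Omega(m)$ for $j\le3n/4$. A vector with one nonzero entry therefore has squared correlation $O(1/n)$ with the distances. Later periods differ only by a scale factor.

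(ii) Suppose that only $\alpha_1,\dots,\alpha_{j-1}$ have been nonzero so far. The primal vectors then lie in the span of $e_1,\dots,e_{j-1}$, so $x_i^\top w=y_i=0$ for all $i>j$. Thus only $\alpha_j$ can become nonzero next, and only when $j$ is sampled.

Until $\alpha_{n/2}$ has become nonzero, all $\alpha_i$ with $n/2<i\le3n/4$ vanish. By (13), the relative error is then at least $1/14$. For a fixed distribution, the expected waiting time is at least $\sum_{j\le n/2}1/p_j\ge n^2/4$.

(iii) While the method waits for some $j\le n/2$, the distance of $j$ is at most $m$, and $n/4$ other instances have distance at least $m/7$. Hence $p_j^t\le4\cdot7^\beta/n$. Summing the $n/2$ expected waiting times proves the claim. ∎
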